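\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\YLS}{Y_{LS}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Def}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\title{How far can singular steps move $L_2$-Boosting?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SingBoost adapts $L_2$-Boosting to a target loss by letting that loss choose the least squares baselearner in one out of $M$ iterations. We determine, to first order, how much this can achieve. For $M\ge2$ and step size $\kappa\in\,]0,1]$, let $\delta=\kappa+(1-\kappa)(\sqrt M-\sqrt{M-1})^2\approx\kappa+1/(4M)$. For every data set and every target loss, each SingBoost fit lies within $\sqrt\delta$ times the norm of the least squares fit of the $L_2$-Boosting path with the same step size. This yields a lower bound for any Lipschitz training loss of SingBoost. The constant is asymptotically sharp as $\delta\to0$. With the hard ranking loss, the worst-case squared relative distance lies between $\delta-2\delta^2$ and $\delta$. With the absolute loss, SingBoost can beat every $L_2$-Boosting iterate by $(1-o(1))\sqrt\delta$ on the same scale. For $\kappa\le1/2$, neither constant in the underlying comparison inequality can be lowered. We also answer a question of Werner and Ruckdeschel by showing that Vogt's counterexample to sparse recovery extends to SingBoost with $M\ge2$ and any target loss.
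\end{abstract}

\section{Introduction}

Suppose that an auditor can inspect only a few files and wants a sparse linear score which orders them by damage. The natural criterion is a ranking loss, and it has no useful gradient. For such problems, Werner and Ruckdeschel \cite{WR} proposed SingBoost. It runs $L_2$-Boosting (\cite{BY}, \cite{Bu}), except that in one out of $M$ iterations, the \emph{singular steps}, the column is chosen by evaluating the target loss $\tilde L$. The purpose is to shift the selection frequencies, which they call the column measure, towards the variables that matter for $\tilde L$.

Their consistency theorems state that, under a Corr-min condition, the singular steps do no harm asymptotically. How much good can they do? One might expect that no answer holds for all designs. A single different choice changes all later residuals, the two algorithms may go on to use disjoint sets of columns, and there is no bound on the number of singular steps.

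We show that there is such an answer. For $M\ge2$ and step size $\kappa\in\,]0,1]$, let
\begin{equation}\label{delta}
\delta:=\kappa+(1-\kappa)\bigl(\sqrt M-\sqrt{M-1}\bigr)^2 ,
\end{equation}
and let $\YLS$ be the least squares fit. SingBoost with least squares baselearners never leaves the tube of radius $\sqrt\delta\,\|\YLS\|$ around the $L_2$-Boosting path. This holds for every sample size, dimension and number of iterations, even if an oracle chooses the singular steps. In particular, no $1$-Lipschitz target loss can be improved by more than $\sqrt\delta\,\|\YLS\|$ over optimally stopped $L_2$-Boosting.

Most of our work goes into showing that this radius is the right one as $\delta\to0$. We construct data on which SingBoost with the hard ranking loss asymptotically reaches the boundary of the tube. We also construct data on which SingBoost with the absolute loss turns asymptotically the whole radius into a gain. For small step sizes, the largest possible effect of singular steps of frequency $1/M$ is therefore about $1/(2\sqrt M)$, which is much larger than their frequency.

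As for earlier work, SingBoost is a weak greedy algorithm in the sense of \cite{Te} whose weakness sequence takes the values $0$ and $1$. Convergence for such sequences is studied in \cite{LT01} and recently in \cite{ST}. Worst-case rates for the pure greedy algorithm are the subject of \cite{LT03} and \cite{KS}. These results concern the size of one residual, whereas we need the distance between two paths. Gradient-free boosting of general losses, by a different algorithm, is analysed in \cite{NM}. We are not aware of an earlier design-free bound of the present kind.

We borrow several ideas. Two residuals are compared through their maximal correlations in the convergence proof of Jones \cite{Jo}. By \cite{FGM}, $L_2$-Boosting is a subgradient method for the maximal correlation. This suggests a two-index comparison as in the theory of nonlinear contraction semigroups (\cite{CL}, \cite{Ko}), where errors of the order of the square root of the step size are classical. Building columns along a prescribed run, each with a new coordinate, goes back to \cite{LT03}, see also \cite{KS}. Our contributions are the exact accounting for the singular steps, a design that attains it, and the realization of this design by concrete target losses.

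Section \ref{prelim} fixes the notation. Section \ref{reach} states the comparison of the two paths, and Section \ref{loss} derives lower bounds for the target loss. The matching examples are stated in Section \ref{sharp}. Section \ref{vogt} settles the question from \cite{WR} whether the counterexample of Vogt \cite{Vo} carries over to SingBoost. All longer proofs are collected in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}

A data set consists of a matrix $X\in\R^{n\times p}$ without zero columns and a response $Y\in\R^n$. We write $\ip uv=\frac1n\sum_iu_iv_i$ and $\|u\|^2=\ip uu$. The normalized columns are $g_1,\dots,g_p$, and $\YLS$ is the projection of $Y$ onto their span. We call $\ip u{g_j}$ the correlation of $u$ with column $j$ and set
\[
\rho(u):=\max_j|\ip u{g_j}| .
\]
No intercept is fitted. To include one, center $Y$ and the columns first.

\subsection{Boosting and SingBoost}

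Fix $\kappa\in\,]0,1]$ and an integer $M\ge2$. A \emph{step} along column $g$ replaces the residual $u$ by $u'=u-\kappa\ip ugg$. With $d=|\ip ug|$, we have
\begin{equation}\label{energy}
\|u\|^2-\|u'\|^2=\kappa(2-\kappa)d^2 .
\end{equation}
It is an \emph{$L_2$-step} if the column is chosen such that $d=\rho(u)$.

$L_2$-Boosting starts at $s_0=Y$ and makes only $L_2$-steps. Its residuals are $s_l$ and its fits are $\hat f_2^{(l)}=Y-s_l$.

\begin{Def}
An \textbf{admissible run} is a sequence of steps starting at $r_0=Y$ in which all iterations except the singular ones $1,M+1,2M+1,\dots$ are $L_2$-steps. Its residuals are $r_m$, its fits are $\hat f^{(m)}=Y-r_m$, and $d_m$ is the absolute correlation used in step $m$.
\end{Def}

SingBoost with target loss $\tilde L$ is the admissible run whose singular steps choose
\begin{equation}\label{rule}
j_m\in\operatorname*{argmin}_j\ \tilde L\bigl(\hat f^{(m-1)}+\kappa\ip{r_{m-1}}{g_j}g_j\bigr).
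\end{equation}
This is the gradient-free variant \texttt{LS=TRUE} of \cite{WR} with their secant criterion, and it is the only variant we consider. Our bounds for admissible runs hold however ties are broken. In the examples of Section \ref{sharp}, ties go to the smallest index. The explained sums of squares are denoted by
\[
E_m:=\|Y\|^2-\|r_m\|^2,\qquad F_l:=\|Y\|^2-\|s_l\|^2 .
\]
Both are at most $\|\YLS\|^2$. The Corr-min condition of \cite{WR} with constant $\tilde C$ requires $d_m\ge\tilde C\rho(r_{m-1})$ in all steps. We do not assume it.

\subsection{Target losses}

We regard a loss as a function of the fit $f\in\R^n$. Our two main examples are the hard ranking loss (\cite{CLV}) and the absolute loss,
\[
L^{hard}(f)=\frac1{n(n-1)}\sum_{i\ne j}I\bigl((Y_i-Y_j)(f_i-f_j)<0\bigr),\qquad L_1(f)=\frac1n\sum_i|Y_i-f_i| .
\]
A loss is \emph{$C$-Lipschitz} if $|\tilde L(f)-\tilde L(f')|\le C\|f-f'\|$. The absolute loss and the check losses are $1$-Lipschitz, and the Huber loss with threshold $C$ is $C$-Lipschitz.

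\section{The reach of SingBoost}\label{reach}

\begin{Def}
The \textbf{reach} of SingBoost with target loss $\tilde L$ is
\[
\Delta(\tilde L):=\sup\ \inf_{l\ge0}\frac{\|\hat f^{(m)}-\hat f_2^{(l)}\|}{\|\YLS\|},
\]
where the supremum is over all data sets with $\YLS\neq0$ and all $m$.
\end{Def}

The infimum over $l$ gives SingBoost no credit for fits that $L_2$-Boosting obtains by stopping at another iteration. We define
\begin{equation}\label{const}
c:=\frac12\left(\sqrt{\frac M{M-1}}-1\right),\qquad A:=\frac{\kappa+2c}{2-\kappa},\qquad B:=\frac\kappa{2-\kappa}.
\end{equation}

\begin{thm}[\textbf{Comparison of the paths}]\label{tube}
For every data set, every admissible run and every $m\ge1$, there is an $l\ge0$ such that
\begin{equation}\label{comp}
\|\hat f^{(m)}-\hat f_2^{(l)}\|^2\le AE_m+BF_l .
\end{equation}
Moreover, $\inf_l\|\hat f^{(m)}-\hat f_2^{(l)}\|^2\le\delta\|\YLS\|^2$. Hence $\Delta(\tilde L)\le\sqrt\delta$ for every target loss.
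\end{thm}

\begin{rem}[\textbf{Corr-min condition}]
If the Corr-min condition holds with constant $\tilde C\in\,]0,1]$, the same proof gives the theorem with $c$ replaced by $\max_{\tilde C\le u\le1}u(1-u)/(M-1+u^2)$ and $\delta$ replaced by $(\kappa+c)/(1+c)$ for this new $c$. This version also covers $M=1$, where $\delta$ becomes $1-\tilde C(1-\kappa)$. So the hypothesis under which consistency is proved in \cite{WR} itself limits the adaptation to $\tilde L$.
\end{rem}

The index $l$ in Theorem \ref{tube} depends on the data. With a larger constant, one may simply count the non-singular iterations.

\begin{prop}[\textbf{Deleting the singular steps}]\label{delete}
Let $l(m):=m-\lceil m/M\rceil$. Every admissible run satisfies, for all $m$,
\[
\|\hat f^{(m)}-\hat f_2^{(l(m))}\|^2\le\delta'\|\YLS\|^2,\qquad\delta':=\frac1{2-\kappa}\left(5\kappa+\frac1{2(M-1)}\right).
\]
\end{prop}

\begin{rem}[\textbf{Singular parts}]
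Let $J$ be the support of the empirical column measure of $L_2$-Boosting after $l(m)$ iterations. The columns outside $J$ that SingBoost selects form the singular part in the sense of \cite{WR}. By Proposition \ref{delete}, their joint contribution to $\hat f^{(m)}$, after projecting out the columns in $J$, has squared norm at most $\delta'\|\YLS\|^2$.
\end{rem}

\section{Consequences for the target loss}\label{loss}

\begin{cor}[\textbf{Lower bounds for the training loss}]\label{lossbound}
Let $\hat f^{(m)}$ be a fit of an admissible run.

\textbf{a)} If $\tilde L$ is $C$-Lipschitz, then
\[
\tilde L(\hat f^{(m)})\ge\inf_l\tilde L(\hat f_2^{(l)})-C\sqrt\delta\,\|\YLS\| .
\]

\textbf{b)} If every closed interval of length $u\ge0$ contains at most $(Ku+\omega)n$ of the entries of $\hat f^{(m)}$, then
\[
L^{hard}(\hat f^{(m)})\ge\inf_lL^{hard}(\hat f_2^{(l)})-8K\sqrt\delta\,\|\YLS\|-2\omega .
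\]
\end{cor}

\begin{proof}
Part a) is immediate from Theorem \ref{tube}. For b), let $f=\hat f^{(m)}$ and $v=\hat f_2^{(l)}-f$. A pair which is misranked by $f+v$ but not by $f$ satisfies $|f_i-f_j|\le2\max(|v_i|,|v_j|)$. For each $i$, the fraction of indices $j\ne i$ with $|f_i-f_j|\le2|v_i|$ is at most $4K|v_i|+\omega$. Thus $L^{hard}(f+v)\le L^{hard}(f)+8K\|v\|+2\omega$, and Theorem \ref{tube} applies.
\end{proof}

The comparison extends to new observations, and no linear model has to be true for this. Let $\hat\beta^{(m)}$ and $\hat\beta_2^{(l)}$ be the coefficient vectors of the two algorithms with respect to $X$.

\begin{cor}[\textbf{New observations}]
For each $n$, let the rows of $X\in\R^{n\times p_n}$ be i.i.d., with entries of second moment $1$ that are bounded uniformly in $n$. Let $X_0$ be an independent new row. Assume $\|Y\|=O_P(1)$, $p_n\ge2$, $m_n\ge1$ and $m_n^2\ln(p_n)/n\to0$. Then every admissible run satisfies
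\[
\max_{m\le m_n}\E_{X_0}\bigl[(X_0\hat\beta^{(m)}-X_0\hat\beta_2^{(l(m))})^2\bigr]\le\delta'\|\YLS\|^2+o_P(1).
\]
\end{cor}

\begin{proof}
By Hoeffding's inequality, the empirical and the true second moment matrices differ by $O_P(\sqrt{\ln(p_n)/n})$ in the entrywise maximum norm. In particular, the column norms tend to $1$ uniformly. By \eqref{energy} and the Cauchy--Schwarz inequality, all coefficient vectors in question have $l_1$-norm at most $(1+o_P(1))\sqrt{m_n}\|Y\|$. So the expected and the empirical squared distances differ by $o_P(1)$, uniformly in $m$. Now use Proposition \ref{delete}.
\end{proof}

\section{Sharpness}\label{sharp}

Theorem \ref{tube} allows the singular steps to be planned ahead, while the rule \eqref{rule} looks only one step forward. Nevertheless, the loss that motivated SingBoost already has the largest possible reach to first order.

\begin{thm}[\textbf{Reach for the hard ranking loss}]\label{rank}
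Let $M\ge2$.

\textbf{a)} We have $\delta-2\delta^2\le\Delta(L^{hard})^2\le\delta$.

\textbf{b)} Let $\kappa\le1/2$. If $A$ or $B$ is replaced by a smaller constant, then the first assertion of Theorem \ref{tube} fails for SingBoost with target loss $L^{hard}$.

The examples have centered data. Up to the iteration $m$ in question, they satisfy the Corr-min condition with $\tilde C=0.4$, and the two algorithms use disjoint sets of columns.
\end{thm}

\begin{rem}[\textbf{Numerical values}]
The proof gives the more precise lower bound \eqref{precise}. For $\kappa=0.1$ and $M=10$, it shows that $0.338\le\Delta(L^{hard})\le0.352$. For $M=10$ and $\kappa\to0$, the limits of both bounds round to $0.162$.
\end{rem}

The whole distance can also be useful for the target loss.

\begin{thm}[\textbf{Gain for the absolute loss}]\label{abs}
Let $M\ge2$, $\delta<1/4$ and $\epsilon>0$. There are a centered data set with $\|\YLS\|\le1$ and an $m$ such that SingBoost with target loss $L_1$ satisfies
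\[
L_1(\hat f^{(m)})\le\epsilon,\qquad\text{whereas}\qquad\inf_lL_1(\hat f_2^{(l)})\ge\sqrt{\delta\bigl(1-2\sqrt\delta\bigr)}-\epsilon .
\]
\end{thm}

Thus the constant in Corollary \ref{lossbound} a) is optimal up to a factor that tends to $1$ as $\delta\to0$.

\begin{rem}[\textbf{Idea of the construction}]
Equality in the proof of Theorem \ref{tube} requires every singular step to use a column with about half the maximal correlation. We arrange this by letting each such column overlap with its recent predecessors. Its successors then push its correlation further down, and once the residual is small, $L_2$-steps would select it again and undo the deviation. To prevent this, each singular column carries a second component that restores its correlation after a delay. The intervening $L_2$-steps remove this second component from the residual.
\end{rem}

\section{Variable selection}\label{vogt}

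A matrix $X$ has the uniform restricted nullspace property of order $s^0$ with constant $L$ if $\|v_{T^c}\|_1>L\|v_T\|_1$ for all $v\ne0$ with $Xv=0$ and all $|T|\le s^0$. For $L\ge1$, basis pursuit then recovers every $s^0$-sparse $\beta$ from $Y=X\beta$. Vogt \cite{Vo} showed that $L_2$-Boosting need not do so. Since singular steps can select columns that $L_2$-Boosting ignores, the corresponding question for SingBoost was left open in \cite{WR}. Vogt's matrices, with other dimensions, turn out to defeat all target losses at once.

\begin{thm}[\textbf{Failure of sparse recovery}]\label{recover}
Let $\kappa\in\,]0,1]$, $L\ge1$ and $\epsilon\in\,]0,1[$. There are a matrix $X$ and a set $S$ such that $X$ has the uniform restricted nullspace property of order $|S|$ with constant $L$ and the following holds for $\beta=1_S$ and $Y=X\beta$. For every $M\ge2$, every admissible run satisfies
\[
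\sup_m\|\hat\beta_S^{(m)}\|_1\le\epsilon\|\beta\|_1 ,
\]
and each coefficient outside $S$ converges to a limit of modulus at least $1-\epsilon$.
\end{thm}

\section{Outlook}

The examples of Section \ref{sharp} are worst cases. They contain repeated rows and a few rows of high leverage, and we do not know the reach under, say, a Gaussian design. We also have not determined the second-order term of $\Delta(L^{hard})^2$, nor whether Corollary \ref{lossbound} b) is sharp.

Our bounds do not cover singular steps whose length is fitted to $\tilde L$, or a final refit of the selected columns with respect to $\tilde L$. These are natural places to look for a stronger adaptation to the target loss.

\section{Conclusion}

The empirical column measures of SingBoost and $L_2$-Boosting can be mutually singular, yet the fits remain close when $\kappa$ and $1/M$ are small. With least squares baselearners, the largest relative distance is asymptotically $\sqrt{\kappa+1/(4M)}$, and the same quantity is the largest gain in a $1$-Lipschitz training loss. The hard ranking loss attains the first bound asymptotically, and the absolute loss attains the second. For $M\ge2$, no target loss guarantees sparse recovery under the restricted nullspace property.

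\section{Technical proofs}\label{proofs}

We abbreviate
\[
k:=\frac\kappa2,\qquad t:=\frac1{2(1+c)}\in[\sqrt2-1,\tfrac12[,\qquad\delta_0:=\frac{k+c}{1+c},\qquad\tau:=\frac{t(1-t)}{M-1}.
\]
Since $4c(1+c)(M-1)=1$, all real $d,\mu$ satisfy
\begin{equation}\label{square}
c\bigl((M-1)\mu^2+d^2\bigr)-d(\mu-d)=(1+c)(d-t\mu)^2 .
\end{equation}
Moreover, $(\sqrt M-\sqrt{M-1})^2=c/(1+c)=1-2t=t^2/(M-1)$. It follows that
\begin{equation}\label{ident}
\begin{gathered}
A=\frac{\delta_0}{1-\delta_0},\qquad B=\frac k{1-k},\qquad\delta=\frac{\kappa+c}{1+c}=\frac{A+B}{1+A},\\
\max(\kappa,1-2t)\le\delta\le\delta_0+k,\qquad\tau=\frac{(1-2t)(1-t)}t\le\min\bigl(\sqrt2\,\delta,\tfrac14\bigr).
\end{gathered}
\end{equation}

\subsection{The comparison of the paths}

Subtracting $Y-\YLS$ from all residuals changes no correlation and none of the quantities to be estimated. So in this subsection we assume $Y=\YLS$. By \eqref{energy}, $\rho(s_l)\to0$. As $\rho$ is a norm on the column span, $s_l\to0$.

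If a step along $g$ with absolute correlation $d$ turns $u$ into $u'$, then for every $v$,
\begin{equation}\label{onestep}
\|u'-v\|^2-\|u-v\|^2=\kappa^2d^2-2\kappa\ip ug\ip{u-v}g\le\kappa^2d^2+2\kappa d\bigl(\rho(v)-d\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{tube}]
We walk through pairs $(i,l)$, starting at $(1,0)$, where $\|r_1-s_0\|^2=\kappa^2d_1^2$. We stop if $i=m$ or $r_i=0$. Otherwise we increase $l$ by one if $\rho(s_l)>\rho(r_i)$, and we increase $i$ by one if not. Since $\rho(s_l)\to0$, the walk stops, and at its end $r_i=r_m$.

At each move, the residual that stays fixed has maximal correlation $\mu=\min(\rho(r_i),\rho(s_l))$. Hence $\mu$ never increases along the walk. By \eqref{onestep}, a move increases $\|r_i-s_l\|^2$ by at most $\kappa^2d^2+2\kappa d(\mu-d)$.

For an $L_2$-step of either algorithm, $d\ge\mu$, so the second term is nonpositive. Now consider a singular step $i>1$ with its value $\mu$. The $M-1$ preceding steps of the run are $L_2$-steps made earlier in the walk, so their absolute correlations are at least $\mu$. By \eqref{square},
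\[
d_i(\mu-d_i)\le c\,(d_{i-M+1}^2+\dots+d_i^2).
\]
These groups of $M$ indices are disjoint. Summing over the walk and using \eqref{energy}, we get
\[
\|r_m-s_l\|^2\le(\kappa^2+2\kappa c)\sum_{i\le m}d_i^2+\kappa^2\sum_{j<l}\rho(s_j)^2=AE_m+BF_l .
\]

For the second assertion, scale to $\|Y\|=1$ and put $R=\|r_m\|^2$. The infimum is at most $A(1-R)+B$ by \eqref{comp}. It is also at most $R$, since $s_l\to0$. Averaging these bounds with weights $1/(1+A)$ and $A/(1+A)$ gives $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{delete}]
In a non-singular iteration, let both algorithms move. Write $r,s$ for their residuals, and choose the signs of the selected columns $g,g'$ such that $d=\ip rg=\rho(r)$ and $\sigma=\ip s{g'}=\rho(s)$. Then $\ip{r-s}{dg-\sigma g'}\ge(d-\sigma)^2\geq0$. So the squared distance grows by at most $\kappa^2\|dg-\sigma g'\|^2\le2\kappa^2(d^2+\sigma^2)$. By \eqref{energy}, these terms sum to at most $4\kappa\|Y\|^2/(2-\kappa)$.

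In the singular iteration $qM+1$, $L_2$-Boosting waits at $s_{q(M-1)}$. Put $\sigma_q=\rho(s_{q(M-1)})$. Maximizing \eqref{onestep} over $d$ shows that the squared distance grows by at most $\kappa\sigma_q^2/(2-\kappa)$. A selected column keeps the fraction $1-\kappa$ of its correlation, so $\rho(s_{l+1})\ge(1-\kappa)\rho(s_l)$. With $J=2(M-1)$, the next $M-1$ steps of $L_2$-Boosting therefore lower its squared residual norm by at least
\[
\bigl(1-(1-\kappa)^J\bigr)\sigma_q^2\ge\frac{J\kappa}{1+J\kappa}\,\sigma_q^2 .
\]
Thus $\kappa\sum_q\sigma_q^2\le(\kappa+1/J)\|Y\|^2$. Adding the two contributions proves the claim.
\end{proof}

\subsection{The extremal design}\label{design}

We first work in an abstract Euclidean space. Fix $M\ge2$, $\kappa\le1/2$ and $x\in\,]k+\tau,1[$. Let $W$ be a large integer and put
\[
\eta=\frac1W,\qquad\lambda=1-\sqrt\eta,\qquad b=\sqrt{\frac{2(\lambda-t)\eta}{\kappa t}},\qquad a=\frac{bt}{M-1}.
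\]
All $O$- and $o$-terms refer to $W\to\infty$. They may depend on $M,\kappa,x$, and they are uniform in all indices.

Take orthonormal vectors $e,\phi_1,\phi_2,\dots,\chi_1,\chi_2,\dots$, of which finitely many will be used. The response is $e$. Let $\psi(i)=\max(1-|i|/W,0)$, so that $\sum_{i\in\mathbb Z}\psi(i)=W$. For $q\ge1$, define
\[
P_q=\sqrt\eta\sum_{i=q}^{q+W-1}\phi_i,\qquad\theta_q=\eta\sum_{i\ge1}\psi(q-i)\in\,]0,1],\qquad P_q'=\theta_qP_{q+2W}+\sqrt{1-\theta_q^2}\,\chi_q .
\]
The $P_q$ and $P_q'$ are unit vectors with $\ip{P_q}{P_i}=\psi(q-i)$. Moreover, $P_q'\perp P_i$ for $i\le q+W$, and $0\le\ip{P_q'}{P_j'}<1$ for $j\ne q$.

Every column $g$ is the sum of a \emph{core} of norm $o(1)$ and of $\gamma_g$ times a \emph{private} unit vector. The private vectors are orthogonal to each other and to all vectors above, and $\gamma_g=1-o(1)$ makes $\|g\|=1$. There are three kinds of columns, with the following cores:
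\begin{center}
\begin{tabular}{ll}
one \emph{leader} $h_q$ for each block $q=1,\dots,Q$: & $\eta_qe+bP_q-b_qP_q'$,\\
$M-1$ \emph{followers} for each block $q$: & $\eta e+aP_q'$,\\
$N=W^4$ \emph{plain} columns: & $\eta'e$.
\end{tabular}
\end{center}
The \emph{prescribed run} goes through the blocks in order. In each block it uses first the leader and then the followers in the order of their indices. We write $\alpha_g$ for the current coefficient of column $g$.

We choose $\eta_q$ and $b_q$ recursively such that, apart from private vectors of used columns, the residual at the start of block $q$ is
\begin{equation}\label{start}
x_qe-V_{q-1},\qquad\text{where}\quad V_q:=\kappa b\sum_{i=1}^qD_iP_i,\quad D_i:=t\eta x_i,\quad x_1=1 .
\end{equation}
Assume \eqref{start} for $q$ and define $\eta_q$ by
\begin{equation}\label{etaq}
\eta_qx_q=D_q+b\ip{V_{q-1}}{P_q}=D_q+2(\lambda-t)\eta^2\sum_{i=1}^{q-1}x_i\psi(q-i).
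\end{equation}
Then $h_q$ has correlation exactly $D_q$. After the step along $h_q$, and for the rest of the block, the non-private part of the residual has the form
\begin{equation}\label{form}
ye-V_q+zP_q' .
\end{equation}
Initially, $y=x_q^+:=x_q-\kappa D_q\eta_q$ and $z=z_q:=\kappa D_qb_q$.

The unused followers of block $q$ have correlation $d=\eta y+az$. A step along one of them lowers $y$ by $\kappa\eta d$ and $z$ by $\kappa ad$, so it multiplies $d$ by $1-\kappa(\eta^2+a^2)$. Put
\[
G=\sum_{i=0}^{M-2}\bigl(1-\kappa(\eta^2+a^2)\bigr)^i=M-1+O(\eta).
\]
Together, the followers lower $z$ by $\kappa aG(\eta x_q^++az_q)$. We define $b_q$ by requiring
\[
z_q=\frac{\kappa aG\eta x_q^+}{1-\kappa a^2G}.
\]
Then $z=0$ at the end of the block, which gives \eqref{start} for $q+1$.

We next check the sizes by induction. If $0<\eta_q\le\eta$, the formulas above give
\begin{equation}\label{sizes}
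b_q=b(1+O(\eta)),\qquad z_q=O(\eta^{3/2}),\qquad d=\eta x_q(1+O(\eta))\ \text{ in each follower step}.
\end{equation}
They also show that $z>0$ before each follower step, and that $x_{q+1}/x_q=1-\Theta(\eta^2)$. If this holds for all blocks before $q$, then $x_i/x_q=1+O(\eta)$ in the nonzero terms of \eqref{etaq}. Since $\sum_{i\ge1}\psi(i)=(W-1)/2$, we obtain
\begin{equation}\label{etasize}
t\eta\le\eta_q\le\lambda\eta+O(\eta^2)<\eta,\qquad\eta_q=\lambda\eta+O(\eta^2)\quad\text{if }q\ge W .
\end{equation}
This closes the induction.

Let $Q$ be the first index with $x_{Q+1}\le x$, and let $m=QM$. Then $Q=O(\eta^{-2})$ and $x_{Q+1}=x+O(\eta^2)$. Finally, choose $\eta'\in\,]\eta,\eta+\eta^2]$ such that $\eta'-\eta<az$ before each of the finitely many follower steps.

\begin{lem}[\textbf{The prescribed run}]\label{run}
Let $W$ be large. Before each follower step, the columns of maximal absolute correlation are exactly the unused followers of the current block, so the run is admissible. It satisfies the Corr-min condition with $\tilde C=0.4$, and $\rho(r_i)\le(1+o(1))\eta$ for $i\le m$. Furthermore, $r_m=x_{Q+1}e+w$ with $w\perp e$ and
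\begin{equation}\label{final}
E_m=(1-\delta_0)(1-x^2)+o(1),\qquad\|w\|^2=\delta_0(1-x^2)+o(1)=AE_m+o(1).
\end{equation}
\end{lem}

\begin{proof}
At any time, the non-private part of the residual is \eqref{form}, where $q\ge0$ is the number of leaders used so far (for $q=0$ it is $e$). Here $y\ge x-O(\eta^2)$ and $0\le z=O(\eta^{3/2})$. For $j\ge1$, put
\[
U_j:=b\ip{V_q}{P_j}=2(\lambda-t)\eta^2\sum_{i=1}^qx_i\psi(j-i),\qquad U_j':=b\ip{V_q}{P_j'}=\theta_jU_{j+2W}.
\]
Both lie in $[0,2(1-t)\eta]$.

\emph{Followers.} A follower $g$ of block $j$ has correlation
\[
\eta y-\frac t{M-1}U_j'+az\ip{P_q'}{P_j'}-\gamma_g^2\alpha_g .
\]
This is at most $\eta y+az$. If $z>0$, equality holds exactly for the unused followers of block $q$. Since $\alpha_g\le\kappa\eta+O(\eta^2)$, the correlation is at least $\eta y-2(\tau+k)\eta-O(\eta^2)$. This exceeds $-\eta y$ because $x>k+\tau$.

\emph{Leaders.} By \eqref{sizes}, the leader $h_j$ has correlation
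\begin{equation}\label{leader}
\eta_jy-U_j+U_j'-\gamma_{h_j}^2\alpha_{h_j}+O(\eta^2),\qquad\text{where }0\le\alpha_{h_j}\le\kappa D_j\le k\eta .
\end{equation}
If $q\le j+W$, then $U_j'=0$. If $q>j+W$, then $U_j=2(\lambda-t)\eta\theta_jx_j+O(\eta^2)$ and $U_j'\le2(\lambda-t)\eta\theta_jx_j$, with equality up to $O(\eta^2)$ when $q\ge j+3W$. In all cases $U_j'\le U_j+O(\eta^2)$. Hence \eqref{leader} is at most $\lambda\eta y+O(\eta^2)<\eta y$.

For the lower bound, suppose first that $|j-q|\ge3W$. Then $U_j-U_j'=O(\eta^2)$, both terms being zero if $j>q$. So \eqref{leader} is at least $-k\eta-O(\eta^2)>-\eta y$. If $|j-q|<3W$, then $x_j=y+O(\eta)$. By \eqref{etaq}, the terms of $U_j$ with $i<j$ sum to at most $\eta_jx_j-D_j$. The terms with $i\ge j$ sum to at most $(\lambda-t)\eta x_j+O(\eta^2)$. Using $\alpha_{h_j}\le D_j$, we find that \eqref{leader} is at least $-(\lambda-t)\eta y-O(\eta^2)>-\eta y$.

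\emph{Plain columns.} Their correlation is $\eta'y$, which is less than $\eta y+az$ before each follower step.

This proves the first assertion and the bound on $\rho(r_i)$. Before a leader step we have $z=0$, so the ratio of the selected to the maximal correlation is $t\eta/\eta'>0.4$.

By \eqref{energy} and \eqref{sizes}, block $q$ contributes $\kappa(2-\kappa)(M-1+t^2+o(1))\eta^2x_q^2$ to $E_m$. For $q\ge W$, \eqref{etasize} gives
\[
x_q^2-x_{q+1}^2=2\kappa(M-1+t+o(1))\eta^2x_q^2 .
\]
The first $W$ blocks contribute $O(\eta)$ to both $E_m$ and $1-x_{Q+1}^2$. By \eqref{square} with $(d,\mu)=(t,1)$, we have $M-1+t=(1+c)(M-1+t^2)$. Summing over $q$ yields $E_m=\frac{1-k}{1+c}(1-x^2)+o(1)$, the first formula in \eqref{final}. The second follows from $\|w\|^2=1-E_m-x_{Q+1}^2$.
\end{proof}

\begin{lem}[\textbf{The $L_2$-Boosting path}]\label{path}
Write $s_l=y_le+w_l$ with $w_l\perp e$, and let $l_0$ be the first index with $y_l\le k$. For large $W$, the following holds.

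\textbf{a)} The first $N$ steps use only plain columns. For all $l$, $\ip w{w_l}=o(1)$.

\textbf{b)} Up to $l_0$, the value $y_l$ decreases from $1$ in steps of size $o(1)$. For $l\le l'\le l_0$,
\[
\ip{w_l}{w_{l'}}=k(1-y_l^2)+o(1),\qquad F_l=(1-k)(1-y_l^2)+o(1).
\]

\textbf{c)} For $l>l_0\ge l'$, we have $y_l\le k+o(1)$ and $\ip{w_l}{w_{l'}}\ge-o(1)$.
\end{lem}

\begin{proof}
We show by induction on $l\le N$ that only plain columns have been used, that their coefficients lie in $]0,\kappa\eta']$, and that $y_l=1-\eta'\sum_g\alpha_g\in\,]0,1]$.

For $l<N$, some plain column is unused and has correlation $\eta'y_l$. Leaders and followers have correlations in $]0,\eta y_l]$, so they are not selected. A used plain column $g$ has correlation $\eta'y_l-\gamma_g^2\alpha_g$. It can be selected only if this is at most $-\eta'y_l$, which forces $y_l\le k$. In that case $\alpha_g$ decreases but stays positive, and $y$ increases by at most $\eta'^2$. Otherwise an unused plain column gets the coefficient $\kappa\eta'y_l$, and $y_{l+1}=(1-\kappa\eta'^2)y_l$. This completes the induction.

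In particular, $l_0=O(\eta^{-2})<N$, and only new columns are selected up to $l_0$. For $l\le l'\le l_0$,
\[
\ip{w_l}{w_{l'}}=(1-\eta'^2)\kappa^2\eta'^2\sum_{i<l}y_i^2=(k+o(1))\sum_{i<l}(y_i^2-y_{i+1}^2),
\]
which gives b). For $l\le N$, we have $w\perp w_l$, and $\ip{w_l}{w_{l'}}\ge0$ for $l'\le l_0$. Also $y_l\le k+\eta'^2$ for $l_0\le l\le N$. This gives a) and c) up to $N$.

For $l>N$, it suffices to show that $\|s_N\|=o(1)$. By \eqref{energy}, some $l<N$ has $\sigma:=\rho(s_l)\le(\kappa N)^{-1/2}$. For this $l$, we have $\eta'y_l\le\sigma$ and $\sum_g\alpha_g\le1/\eta'$. Therefore
\[
\|s_N\|^2\le\|s_l\|^2=y_l-\sum_g\alpha_g\ip{s_l}g\le2\sigma/\eta'=O(\eta).\qedhere
\]
\end{proof}

\subsection{Making the target loss choose the leaders}

$L_2$-steps depend only on inner products, whereas the target loss depends on the individual rows. The next lemma lets us prescribe almost all rows without changing any inner product.

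\begin{lem}[\textbf{Choice of the rows}]\label{rows}
Let $H$ be a finite-dimensional Euclidean space. Let $u_1,\dots,u_J\in H$, and let $\pi_1,\dots,\pi_J$ be probability weights with $\sum_j\pi_j\ip{u_j}v^2\le\|v\|^2$ for all $v\in H$. For every large even $n$, there are $z_1,\dots,z_n\in H$ such that $v\mapsto(\ip{z_i}v)_{i\le n}$ is an isometry into the centered vectors of $\R^n$. Apart from a number of exceptions that is bounded in $n$, the list $z_1,\dots,z_n$ consists of $\pi_jn+O(1)$ copies of $\pm u_j$ for each $j$. As $n\to\infty$,
\[
\frac1n\sum_i|\ip{z_i}v|\longrightarrow\sum_j\pi_j|\ip{u_j}v|\quad\text{uniformly on bounded sets.}
\]
\end{lem}

\begin{proof}
Let $n_0=n/2-\dim H$. List $\lfloor\pi_jn_0\rfloor$ copies of each $u_j$ and fill up with zeros to length $n_0$. The operator $\frac n2\mathrm{Id}-\sum_{i\le n_0}z_iz_i^T$ is positive semidefinite, so it is a sum of $\dim H$ terms of the form $zz^T$. Append these vectors, and then append the negatives of all $n/2$ vectors. By the Cauchy--Schwarz inequality, the exceptional rows contribute $O(n^{-1/2})\|v\|$ to the mean absolute value.
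\end{proof}

\begin{proof}[Proof of Theorem \ref{rank}]
The upper bound in a) is Theorem \ref{tube}. The lower bound is trivial for $\delta\ge1/2$, so we assume $\kappa\le1/2$ throughout. Take the design of Subsection \ref{design} with a fixed large $W$.

\emph{Choice of the rows.} Because of the private vectors, $e$ and the columns are linearly independent. So for any $T>0$ there are vectors $u_1,\dots,u_Q$ with
\[
\ip{u_i}e=1,\qquad\ip{u_i}{h_i}=T,\qquad\ip{u_i}g=-1\quad\text{for every column }g\ne h_i .
\]
Consider the candidate fits $f$ in \eqref{rule} at the start of block $q$ of the prescribed run. The coefficients of each candidate have a positive sum. For $q=1$, this holds because all columns have positive correlation with $e$. For $q>1$, the first block contributes at least $\kappa(1+t-o(1))\eta$, the later blocks contribute positive amounts, and the candidate step changes the sum by at most $\kappa(1+o(1))\eta$. Hence $\ip{u_i}f<0$ whenever $h_i$ has coefficient zero in $f$.

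Fix $T$ so large that, for all $q$, the candidate along $h_q$ has $\ip{u_i}f>0$ for all $i\le q$. For this candidate, the set $\{i:\ip{u_i}f<0\}$ is $\{q+1,\dots,Q\}$. For any other candidate, this set contains $q$ and all but at most one of $q+1,\dots,Q$.

Give $u_i$ the weight $\pi_i=(Q+1-i)\omega$, and give the zero vector the remaining weight $\pi_0$. For small $\omega>0$, Lemma \ref{rows} applies. A pair consisting of a zero row and a row $\pm u_i$ is misranked exactly if $\ip{u_i}f<0$, and two zero rows are never misranked. So
\[
L^{hard}(f)=2\pi_0\sum_i\pi_iI(\ip{u_i}f<0)+O(\omega^2)+O(1/n),
\]
where the constants depend on the fixed design but not on $f$. The sum is smaller by at least $\omega$ for the candidate along $h_q$ than for any other candidate. Choose first $\omega$ small and then $n$ large. Then $h_q$ is the unique minimizer in \eqref{rule} for every $q$, and SingBoost performs the prescribed run. The data are centered, and $\|\YLS\|\le\|Y\|=1$. The last sentence of the theorem follows from Lemma \ref{run} and Lemma \ref{path} a), as $m\le N$.

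\emph{Distances.} Let $x_0:=k+\max(\sqrt B,\tau)\le\frac14+\frac1{\sqrt3}<1$, and take $x\in\,]x_0,1[$. Lemmas \ref{run} and \ref{path} give, as $W\to\infty$,
\begin{equation}\label{dist}
\begin{aligned}
\|r_m-s_l\|^2&=AE_m+BF_l+(x-y_l)^2+o(1)&&(l\le l_0),\\
\|r_m-s_l\|^2&\ge AE_m+(x-k)^2-o(1)\ge AE_m+B-o(1)&&(l>l_0).
\end{aligned}
\end{equation}
Since $F_l\le1$ and $E_m$ is bounded away from zero, \eqref{comp} fails for all $l$ if $A$ is lowered and $W$ is large.

The same holds for $B$. If $l\le l_0$ and $y_l\ge(1+x)/2$, then $(x-y_l)^2$ is bounded away from zero. For all other $l$, the value $F_l$ is bounded away from zero by Lemma \ref{path} b) and monotonicity. This proves b).

For $l\le l_0$, we have $BF_l=k(1-y_l^2)+o(1)$. The minimum of $k(1-y^2)+(x-y)^2$ over $y$ is $k-kx^2/(1-k)$, which is less than $B$. Combining \eqref{final} and \eqref{dist}, and letting $W\to\infty$ and then $x\downarrow x_0$, we get
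\begin{equation}\label{precise}
\Delta(L^{hard})^2\ge(\delta_0+k)\left(1-\frac{x_0^2}{1-k}\right).
\end{equation}
By \eqref{ident} and $k\le1/4$, we have $k^2\le\delta/8$, $B\le2\delta/3$ and $\tau^2\le\sqrt2\,\delta/4\le2\delta/3$. Thus $x_0^2\le(\sqrt{1/8}+\sqrt{2/3})^2\delta<3\delta/2$, and so $x_0^2/(1-k)\le2\delta$. Since $\delta_0+k\ge\delta$, part a) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{abs}]
Take the design of Subsection \ref{design} with $x=k+\delta^{1/4}/2$. As $\delta<1/4$, \eqref{ident} gives $\kappa<1/4$, $\tau<x-k<1/2$ and $x\le\delta^{1/4}<1$.

\emph{Separating $r_m$ from the path.} Choose $l^*\le l_0$ with $y_{l^*}=x+o(1)$. Let $\xi\perp e$ be the unit vector in the direction of $w_{l^*}-w$, and put
\[
D^2=(\delta_0+k)(1-x^2),\qquad\Lambda=\frac k{D(x-k)} .
\]
Then $\|w_{l^*}-w\|=D+o(1)$. Define the affine functionals $\ell_1(r)=\ip\xi{r-r_m}$ and $\ell_2(r)=\ip e{r-r_m}$.

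By Lemma \ref{path}, the difference $\|w_{l^*}\|^2-\ip{w_{l^*}}{w_l}$ is at most $2k|x-y_l|+o(1)$ for $l\le l_0$, and at most $k+o(1)$ for $l>l_0$. In both cases it is at most $k|x-y_l|/(x-k)+o(1)$. Hence $\ell_1(s_l)\ge D-\Lambda|x-y_l|-o(1)$. Since $\ell_2(s_l)=y_l-x+o(1)$, we get
\begin{equation}\label{sep}
|\ell_1(s_l)|+\Lambda|\ell_2(s_l)|\ge D-o(1)\quad\text{for all }l .
\end{equation}

\emph{Steering the singular steps.} For a residual $r=e-\sum_g\alpha_gg$, the private coordinate of $g$ is $-\gamma_g\alpha_g$. We may therefore regard the $\alpha_g$ as mutually orthogonal linear functionals of $r$, of norm $1+o(1)$. Let $\alpha_g^*$ be their values at $r_m$, and let $g_q^-$ be the last follower of block $q-1$. Define
\[
v_1=\alpha_{h_1}-\alpha_{h_1}^*,\qquad v_q=\alpha_{h_q}-\frac{\alpha_{h_q}^*}{\alpha_{g_q^-}^*}\,\alpha_{g_q^-}\quad(2\le q\le Q).
\]
The ratios equal $t+o(1)$. So the linear parts of the $v_q$ are orthogonal and have squared norm at most $2$. For fixed $\epsilon'\in\,]0,1[$ and independent uniform signs $\sigma_q$, put
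\[
\Phi(r)=(1-\epsilon')\frac{|\ell_1(r)|+\Lambda|\ell_2(r)|}{\sqrt{1+\Lambda^2}}+\frac{\epsilon'}2\,\E\Bigl|\sum_q\sigma_qv_q(r)\Bigr| .
\]

At the start of block $q$, we have $v_q=-\kappa D_q$ and $v_i=0$ for $i\ne q$. The step along $h_q$ makes all $v_i$ vanish. Any other candidate step leaves $v_q\le-\kappa D_q$. Indeed, the only other column that affects $v_q$ is $g_q^-$, which has just been used and still has nonnegative correlation. By Jensen's inequality, the second term of $\Phi$ is then at least $\epsilon'\kappa tx\eta/2$.

On the other hand, $e$, $r_m$ and $w_{l^*}$ have correlations $O(\eta)$ with all columns, and hence so has $\xi$. A candidate step has length $O(\eta)$, so it changes the first term of $\Phi$ by $O(\eta^2)$. For large $W$, the candidate along $h_q$ is therefore the unique minimizer of $\Phi$, for every $q$.

Moreover, $\Phi(r_m)=0$. By \eqref{sep}, $\inf_l\Phi(s_l)\ge(1-\epsilon')D/\sqrt{1+\Lambda^2}-o(1)$, where
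\begin{equation}\label{gain}
\frac{D^2}{1+\Lambda^2}\ge D^2-\frac{k^2}{(x-k)^2}\ge\delta(1-\sqrt\delta)-\delta^{3/2}=\delta(1-2\sqrt\delta).
\end{equation}

\emph{Choice of the rows.} The function $\Phi$ is the weighted mean of the absolute values of the affine functionals
\[
\sqrt{1+\Lambda^2}\,\ell_1,\qquad\frac{\sqrt{1+\Lambda^2}}\Lambda\,\ell_2,\qquad\frac12\sum_q\sigma_qv_q\quad(\sigma\in\{\pm1\}^Q),
\]
with weights $(1-\epsilon')/(1+\Lambda^2)$, $(1-\epsilon')\Lambda^2/(1+\Lambda^2)$ and $\epsilon'2^{-Q}$, respectively. The weighted mean of the squares of their linear parts is at most $(1-\epsilon'/2)\|\cdot\|^2$.

Adjoin a new orthogonal unit vector $e_0$, and replace the response by $e+Ze_0$. This changes no correlation and keeps $\|\YLS\|\le1$. An affine functional $\ip ur+\zeta$ equals the inner product of $u+(\zeta/Z)e_0$ with the new residual $r+Ze_0$. For large $Z$, these vectors satisfy the hypothesis of Lemma \ref{rows}. As $n\to\infty$, the absolute loss on the resulting data converges to $\Phi$, uniformly over all candidates and all $L_2$-Boosting iterates. So for large $n$, SingBoost performs the prescribed run. In view of \eqref{gain}, it remains to choose $\epsilon'$ small and then $W$, $Z$ and $n$ large, in this order.
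\end{proof}

\subsection{Failure of sparse recovery}

\begin{proof}[Proof of Theorem \ref{recover}]
We may assume that $L$ is an integer. Let $S=\{1,\dots,s^0\}$, $n=(L+1)s^0$ and $p=n+1$. Following \cite{Vo}, column $j$ of $X$ is $n$ times the $j$-th standard basis vector for $j\in S$. For $s^0<j\le n$, it is the $j$-th standard basis vector. Column $p$ is the sum of all the others. The nullspace is spanned by $v=(-1,\dots,-1,1)$. Since $n+1-s^0>Ls^0$, the restricted nullspace property holds.

Rescale $Y$ to norm $1$. Then $g_1,\dots,g_n$ form an orthonormal basis, $Y=(s^0)^{-1/2}\sum_{j\in S}g_j$, and $\|Y-g_p\|\to0$ as $s^0\to\infty$. Hence
\begin{equation}\label{mass}
\frac{\|\hat\beta_S^{(m)}\|_1}{\|\beta\|_1}\le\frac\kappa{\sqrt{s^0}}\sum_{i\ge1}d_i .
\end{equation}
By \eqref{energy}, $\kappa\sum_id_i^2\le1$, and so $\kappa\sum_{i\le m}d_i\le\sqrt m$.

Fix $\theta\in\,]0,1[$, and let $s^0$ be so large that $\|Y-g_p\|\le\theta^2/2$. As long as $\|r_{i-1}\|>\theta$,
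\[
\theta^2<\ip{r_{i-1}}{Y-g_p}+\ip{r_{i-1}}{g_p-\hat f^{(i-1)}}\le\frac{\theta^2}2+\rho(r_{i-1})\bigl(1+\sqrt{i-1}\bigr).
\]
If step $i$ is an $L_2$-step, this gives $d_i^2\ge\theta^4/(8i)$. At least one of any two consecutive steps is an $L_2$-step, and the harmonic series diverges. Therefore $\|r_T\|\le\theta$ for some $T$ that depends only on $\kappa$ and $\theta$.

Call step $i$ \emph{long} if $d_i\ge\|r_{i-1}\|/\sqrt n$. By \eqref{energy}, a long step satisfies $\kappa d_i\le2\sqrt n(\|r_{i-1}\|-\|r_i\|)$. Every $L_2$-step is long. A step $i\ge2$ which is not long is singular, so it follows a long step and satisfies $d_i\le d_{i-1}$. Thus $\kappa\sum_{i\ge T+2}d_i\le4\theta\sqrt n$, and \eqref{mass} is at most
\[
\sqrt{(T+1)/s^0}+4\theta\sqrt{L+1}.
\]
This is at most $\epsilon$ if we choose first $\theta$ small and then $s^0$ large. Neither choice depends on $M$ or on the run.

Finally, $\sum_id_i<\infty$ shows that the coefficients converge. It also shows that $r_m\to0$, because $L_2$-steps are long. On the original scale, the limit is therefore $\beta+uv$ for some $u\in\R$. The bound on $S$ gives $|1-u|\le\epsilon$, and all coefficients outside $S$ tend to $\pm u$.
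\end{proof}

\end{document}
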